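# Conditional sequential Monte Carlo in high dimensions: diffusion limits and optimal scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finke and Thiery (2023) proved that the acceptance rates and expected squared jumping distance of the *iterated random-walk conditional sequential Monte Carlo (i-RW-CSMC)* algorithm have non-trivial limits as the state dimension $D$ grows. Their result concerns one iteration with a fixed number of particles, $N$. In this work, we first strengthen it to a Langevin diffusion limit for the Markov chain. We then let $N\to\infty$ at any rate with $\log N=o(D)$. We prove that the acceptance rates undergo a sharp phase transition at proposal variances of order $(\log N)/D$, and that a diffusion limit holds throughout the subcritical region. For well-specified state-space models, the critical surface is given by explicit linear inequalities. These determine the optimal scaling, including the constant, and the loss caused by resampling.

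## 1. Introduction

### 1.1. Summary

This work studies how quickly conditional particle filters with local proposals explore the joint smoothing distribution of $T$ latent states of large dimension $D$. The standard iterated conditional sequential Monte Carlo (i-CSMC) algorithm (Andrieu, Doucet and Holenstein, 2010) is unsuitable for this task. Finke and Thiery (2023), hereafter FT, showed that it stops moving whenever $\log N=o(D)$.

As a remedy, FT introduced the i-RW-CSMC algorithm, whose time-$t$ particles are random-walk proposals with variance $\ell_t/D$. They also introduced a more expensive version without resampling, the *random-walk embedded hidden Markov model (RW-EHMM)* algorithm. Their main result (Proposition 4.5, Corollary 4.6 and Proposition 4.7) gives positive limits for the acceptance rates and the *expected squared jumping distance (ESJD)* when $N$, $T$ and $\ell_{1:T}$ are fixed. They left the diffusion limit and the optimal choice of $\ell_{1:T}$ open.

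We prove the diffusion limit under their assumptions. Our main contribution is to extend the analysis to $N\to\infty$ with $\log N=o(D)$, the regime in which they showed that i-CSMC fails. There, the i-RW-CSMC algorithm can be tuned so that one unit of diffusion time takes order $D/\log N$ iterations.

Table 1 gives the optimal constants. In it, $\mathcal I_t$ is the mean squared derivative of the log-target with respect to the time-$t$ state. The quantity $\mathcal W_t$ is the same for the log-density of the transition out of that state.

**Table 1.** Optimal scaling for well-specified models as $N\to\infty$ with $\log N=o(D)$.

| Algorithm | Operations per iteration | Optimal $\min_t\mathrm{ESJD}_t$ |
|---|---|---|
| i-RW-CSMC | $O(NTD)$ | $\sim 4\log N/\max_t(\mathcal W_{t-1}+\mathcal I_t)$ |
| RW-EHMM | $O(N^2TD)$ | $\sim 4\log N/\max_t\mathcal I_t$ |

### 1.2. Related work

Diffusion limits for random-walk algorithms go back to Roberts, Gelman and Gilks (1997). They were extended to Barker's rule by Agrawal et al. (2023) and to multiple-try algorithms by Bédard, Douc and Moulines (2012).

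For $T=1$, limits with many proposals are studied by Gagnon, Maire and Zanella (2023) and Glatt-Holtz et al. (2026). Pozza and Zanella (2024) bound the spectral gap of multi-proposal random walks on well-conditioned log-concave targets by $O((\log N+\log D)^2/D)$. They also observe logarithmic growth of the ESJD numerically.

For $T>1$, the closest results are those of FT and of Malory (2021), who treats targets that factorise over time. Mixing bounds for the standard algorithm with backward sampling, under strong mixing assumptions, are due to Lee, Singh and Vihola (2020) and Karjalainen et al. (2023). Related methodology appears in Corenflos and Särkkä (2023), Corenflos and Finke (2024), Corenflos (2026) and Yang, Chapman and Sherlock (2026). We know of no earlier diffusion limit or sharp threshold for local conditional particle filters with $T>1$.

Our proofs borrow three ideas.

1. The expansion of the log-weights and the duality between backward and ancestor sampling are from FT.
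2. Counting particles on the exponential scale is the standard approach to random energy models (Derrida, 1985; Dorlas and Wedagedera, 2001). Related thresholds for importance sampling are due to Bengtsson, Bickel and Li (2008) and Chatterjee and Diaconis (2018).
3. Maximal coupling of ancestor indices is from Chopin and Singh (2015).

### 1.3. Contributions and structure

**Section 2** describes the model and the algorithms.

**Section 3** treats fixed $N$.

- *Proposition 3.1* proves the diffusion limit.

**Section 4** treats growing $N$ and contains our main results.

- *Proposition 4.1* locates the phase transition of the acceptance rates.
- *Proposition 4.3* proves the diffusion limit in the subcritical region.
- *Proposition 4.4* gives the optimal scaling.

Most proofs are in the appendix.

### 1.4. Notation and conventions

We write $[n]=\{1,\dots,n\}$ and $[n]_0=[n]\cup\{0\}$. The Euclidean norm is $|\cdot|$, and $\partial_t$ is the derivative in $x_t$. Terms with time index $0$ or $T+1$ are zero or absent. Limits are taken as $D\to\infty$ with $T$ fixed. Constants $c,C>0$ may change between occurrences and never depend on $D$. When $N$ grows, they do not depend on $N$ either.

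## 2. Existing methodology: the i-RW-CSMC and RW-EHMM algorithms

### 2.1. Feynman–Kac model

We assume the following throughout.

**A1** The data $y_1,y_2,\dots$ attached to the spatial components are independent and identically distributed (IID). Given the data, the target density is $\prod_{d=1}^D\pi(x_{1:T,d}\mid y_d)$, where
$$\pi(x_{1:T}\mid y)\propto\exp\Big\{\sum_{t=1}^Tw_t(x_{t-1},x_t;y)\Big\}.$$

**A2** Each $w_t(\,\cdot\,;y)$ has second derivatives which are bounded and Lipschitz, uniformly in $y$. The variables $p_t=\partial_tw_t$ and $q_t=\partial_tw_{t+1}$ have finite fourth moments under the joint law of $y$ and $X_{1:T}\sim\pi(\,\cdot\mid y)$.

For deterministic data and $w_t=\log m_t+\log G_t$, these are Assumptions A1 and C1 of FT. We usually suppress the data. Expectations average over them, and conditioning on the state of the chain includes conditioning on them. Put
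$$\mathcal V_t=\mathbb E[p_t^2],\qquad\mathcal W_t=\mathbb E[q_t^2],\qquad\mathcal I_t=\mathbb E[(p_t+q_t)^2],\qquad\Sigma_t=\mathbb E[(p_t,q_t)^{\mathrm T}(p_t,q_t)].$$
Since $p_t+q_t=\partial_t\log\pi$, we have $\mathcal I_t>0$. The next condition is only used to obtain closed-form expressions.

**A3** $\mathcal V_t\le\mathcal I_t$ for all $t\in[T]$.

**Example (well-specified state-space model).** Let $w_t$ be the sum of the log-transition density and the log-likelihood at time $t$, and draw the data from the model. Condition on the states and observations up to time $t$. Transition densities integrate to one, so A2 shows that $e^{vq_t-Cv^2}$ has conditional mean at most one for every $v\in\mathbb R$. By Jensen's inequality, $q_t$ has conditional mean zero. Hence $\mathcal I_t=\mathcal V_t+\mathcal W_t$, and A3 holds. ◁

### 2.2. Description of the algorithms

**Algorithm 1 (i-RW-CSMC).** Given $\mathbf X=\mathbf X_{1:T}$, put $\varepsilon_t=\sqrt{\ell_t/(2D)}$.

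1. Draw IID $g_t^n\sim\mathrm N(0,\mathrm I_D)$ for $t\in[T]$ and $n\in[N]_0$. Set
$$U_t=\mathbf X_t-\varepsilon_tg_t^0,\qquad Z_t^n=U_t+\varepsilon_tg_t^n,\qquad\theta_t(m,n)=\sum_{d=1}^Dw_t(Z_{t-1,d}^m,Z_{t,d}^n;y_d).$$
2. For $t=1,\dots,T$, define the probabilities $r_t(n)\propto e^{\theta_t(A_{t-1}^n,n)}$ on $[N]_0$. If $t<T$, set $A_t^0=0$ and draw $A_t^1,\dots,A_t^N$ independently from $r_t$.
3. Draw $K_T\sim r_T$ and set $K_t=A_t^{K_{t+1}}$ for $t=T-1,\dots,1$.
4. Return $\mathbf X'=Z^K$, where $Z^k=(Z_1^{k_1},\dots,Z_T^{k_T})$.

We call this version *ancestral tracing (AT)*. With $b_t(n\mid i)\propto r_t(n)e^{\theta_{t+1}(n,i)}$, the other versions are as follows.

- *Backward sampling (BS)* (Whiteley, 2010) draws $K_t\sim b_t(\,\cdot\mid K_{t+1})$ in Step 3.
- *Ancestor sampling (AS)* (Lindsten, Jordan and Schön, 2014) draws $A_t^0\sim b_t(\,\cdot\mid0)$ in Step 2.
- *RW-EHMM* replaces Steps 2 and 3 by drawing $K$ from $\xi(k)\propto\exp\sum_t\theta_t(k_{t-1},k_t)$.

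The *forced-move* extension of AT, BS or AS selects $K_T=n\neq0$ with probability $r_T(n)/(1-r_T(0)\wedge r_T(n))$.

All versions leave the target invariant, and we always start the chain $(\mathbf X[l])_{l\ge0}$ from the target. We write
$$\alpha_t=\mathbb P(K_t\ne0),\qquad\mathrm{ESJD}_t=\mathbb E|\mathbf X_t'-\mathbf X_t|^2.$$
The first spatial component of the chain is $Y[l]=X_{1:T,1}[l]\in\mathbb R^T$.

## 3. Fixed number of particles: diffusion limit

For $h\in(0,\infty)^T$, the *Langevin diffusion with speeds $h$* is the solution of
$$\mathrm d\mathcal Y_t(\tau)=\tfrac12h_t\,\partial_t\log\pi(\mathcal Y(\tau)\mid y_1)\,\mathrm d\tau+\sqrt{h_t}\,\mathrm dB_t(\tau),\qquad t\in[T],$$
with $\mathcal Y(0)\sim\pi(\,\cdot\mid y_1)$ and an independent standard Brownian motion $B$. Convergence of processes means weak convergence in the Skorokhod space. The following result is proved in Appendix B.

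**Proposition 3.1 (diffusion limit for fixed $N$).** Fix $N$ and $\ell_{1:T}$. Consider RW-EHMM, or any of AT, BS and AS with or without forced move. Then $\alpha_t\to\bar\alpha_t>0$, and $(Y[\lfloor D\tau\rfloor])_{\tau\ge0}$ converges to the Langevin diffusion with speeds $h_t=\ell_t\bar\alpha_t$. ◁

In the setting of FT, the $\bar\alpha_t$ are their limiting acceptance rates. Thus their limiting jumping distances are exactly the speeds of the diffusion.

## 4. Growing number of particles: phase transition and optimal scaling

In this section, $N=N(D)\to\infty$ with $L:=\log N=o(D)$, and the forced move is not used. The term i-RW-CSMC covers each of AT, BS and AS.

### 4.1. Phase transition of the acceptance rates

Suppose that $\ell_t/L\to\lambda_t\in[0,\infty)$ for each $t$. Let $P_t,Q_t\in\mathbb R^2$ be the rows of $\frac12(\lambda_t\Sigma_t)^{1/2}$ and put $R_t=P_t+Q_t$. Then
$$|P_t|^2=\lambda_t\mathcal V_t/4,\qquad|Q_t|^2=\lambda_t\mathcal W_t/4,\qquad|R_t|^2=\lambda_t\mathcal I_t/4.$$
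For $\gamma=\gamma_{1:t}\in(\mathbb R^2)^t$, define recursively, with $E_0=E_0^\star=0$,
$$\begin{aligned}J_t(\gamma)&=E_{t-1}(\gamma_{1:t-1})-E_{t-1}^\star+|\gamma_t|^2,&\mathcal A_t&=\{\gamma:J_s(\gamma_{1:s})\le1\text{ for all }s\le t\},\\E_t(\gamma)&=\sum_{s<t}|\gamma_s-R_s|^2+|\gamma_t-P_t|^2,&E_t^\star&=\min_{\mathcal A_t}E_t.\end{aligned}$$
The sets $\mathcal A_t$ are non-empty, compact and convex. The critical quantities are
$$\chi_t:=J_t(R_{1:t})=\tfrac14(\lambda_{t-1}\mathcal W_{t-1}+\lambda_t\mathcal I_t)-E_{t-1}^\star.$$

To interpret these, note that the proof assigns a *type* $\gamma$ to each particle lineage. About $N^{1-J_t(\gamma)}$ lineages have type near $\gamma\in\mathcal A_t$, and the reference path has type $R_{1:t}$. So $\chi_t<1$ means that many lineages resemble the reference path.

We call $\lambda$ *subcritical* if $\max_t\chi_t<1$ for i-RW-CSMC, or if $\max_t\lambda_t\mathcal I_t<4$ for RW-EHMM. The following is proved in Appendix C.2.

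**Proposition 4.1 (phase transition).** For every $t$, $\mathrm{ESJD}_t=\ell_t(\alpha_t+o(1))$. Furthermore:

1. For i-RW-CSMC, if $\max_t\chi_t<1$, then $\alpha_t\to1$ for all $t$. If $\max_t\chi_t>1$, then $\alpha_t\to0$ for the first $t$ with $\chi_t>1$.
2. For RW-EHMM, $\alpha_t\to1$ if $\lambda_t\mathcal I_t<4$, and $\alpha_t\to0$ if $\lambda_t\mathcal I_t>4$. ◁

The next lemma shows that, under A3, we may replace $\chi_t$ in this statement by
$$\bar\chi_t:=\tfrac14(\lambda_{t-1}\mathcal W_{t-1}+\lambda_t\mathcal I_t).$$

**Lemma 4.2.** If $\chi_s\le1$ for all $s<t$, then $\lambda_t\mathcal I_t/4\le\chi_t\le\bar\chi_t$. If A3 also holds, then $\chi_t=\bar\chi_t$. ◁

*Proof.* The case $t=1$ is immediate. For $t>1$ we have $R_{1:t-1}\in\mathcal A_{t-1}$, so $0\le E_{t-1}^\star\le E_{t-1}(R_{1:t-1})=|Q_{t-1}|^2$. Under A3, $|P_{t-1}|\le|R_{t-1}|$. Hence $(R_{1:t-2},P_{t-1})$ also lies in $\mathcal A_{t-1}$, and $E_{t-1}$ vanishes there. ∎

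### 4.2. Diffusion limit

Acceptance rates close to one do not by themselves identify the limiting process. The drift per iteration is of the order of the squared jump size, so even rare rejections could alter it. The following result, proved in Appendix C.3, shows that they do not.

**Proposition 4.3 (diffusion limit for growing $N$).** Let $\lambda$ be subcritical. Suppose that $\ell_t/\sigma\to h_t\in(0,\infty)$ for all $t$ and some sequence $\sigma=\sigma(D)\ge1$. Then $(Y[\lfloor D\tau/\sigma\rfloor])_{\tau\ge0}$ converges to the Langevin diffusion with speeds $h$. ◁

In particular, for positive subcritical $\lambda$, the choice $\ell_t=\lambda_t\log N$ gives speeds $\lambda$ on the time scale $D/\log N$.

### 4.3. Optimal scaling

We optimise over all $\ell_{1:T}\in(0,D]^T$, that is, over all proposal variances up to one. The proof is in Appendix C.4.

**Proposition 4.4 (optimal scaling).** Consider i-RW-CSMC under A3.

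1. A vector $h\in(0,\infty)^T$ is the limit of $(\mathrm{ESJD}_t/\log N)_{t\in[T]}$ for some sequence of scale factors if and only if
$$h_{t-1}\mathcal W_{t-1}+h_t\mathcal I_t\le4\qquad\text{for all }t\in[T].$$
2. We have
$$\sup_{\ell_{1:T}}\min_t\mathrm{ESJD}_t\sim\frac{4\log N}{\max_t(\mathcal W_{t-1}+\mathcal I_t)}.$$
For any asymptotically optimal scale factors, $\alpha_t\to1$ at every $t$ attaining the maximum in the denominator.

For RW-EHMM, both statements hold without A3 and with the terms involving $\mathcal W_{t-1}$ deleted. For i-RW-CSMC without A3, the supremum lies asymptotically between the two expressions in Table 1. ◁

**Example (well-specified state-space model, continued).** FT's numerical illustration uses a Gaussian random walk observed in Gaussian noise, with unit variances. There, $\mathcal V_t=2$ for all $t$ and $\mathcal W_t=1$ for $t\in[T-1]$. For $T\ge3$, the critical common scale factor is therefore $\log N$ for i-RW-CSMC and $\frac43\log N$ for RW-EHMM.

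At equal cost, however, RW-EHMM can only use about $\sqrt N$ particles, which halves its optimum. Since $\mathcal W_t\le\mathcal I_t$ in every well-specified model, i-RW-CSMC is then asymptotically at least as fast. ◁

## 5. Conclusion

**Comparison with classical MCMC algorithms.** With fixed $N$, the i-RW-CSMC algorithm has a Langevin limit on the same time scale as random-walk Metropolis. With growing $N$, the optimal acceptance rate at the hardest time step tends to one, in contrast with the classical value $0.234$. Resampling forces consecutive time steps to share one constraint on their proposal variances. The gain in $N$ is logarithmic, so large $N$ is mainly useful on parallel hardware.

**Limitations.** As in FT's main result, the target has product form and $T$ is fixed. We start at stationarity. For growing $N$, we treat neither the critical case $\max_t\chi_t=1$ nor the forced move.

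**Extensions.** The three versions of i-RW-CSMC have the same critical surface. Separating them would require lower-order terms or a growing time horizon.

## Appendix A. Details for Section 2

### A.1. Time reversal and relabelling

For $j,k\in[N]_0^T$, let $\Xi(j,k)$ be the probability of $K=k$, given $\theta$, when the reference path occupies the indices $j$ instead of $0$. We regard $\Xi$ as a function of the array $\theta$, in which $\theta_1(m,n)$ does not depend on $m$. It is unchanged if a constant is added to any $\theta_t$.

Let $\Xi^*$ be the kernel obtained by interchanging BS and AS. For AT and RW-EHMM, let $\Xi^*=\Xi$. The next identity is essentially in FT's Appendix C.2.

**Lemma A.1.** $\xi(j)\Xi(j,k)=\xi(k)\Xi^*(k,j)$. ◁

*Proof.* This is trivial for RW-EHMM. Otherwise, first omit the forced move. Let $\Lambda_a^{\rm tr}$ and $\Lambda_a^{\rm bs}$ be the laws of $K$ given $A=a$ under tracing and backward sampling. Put
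$$\mu(a)=\frac{\prod_{t\le T}\sum_ne^{\theta_t(a_{t-1}^n,n)}}{\sum_ke^{\sum_t\theta_t(k_{t-1},k_t)}}\ \prod_{t<T}\prod_{n=0}^Nr_t(a_t^n).$$

With reference indices $j$, the probability of $A=a$ is the last double product with each factor $r_t(a_t^{j_{t+1}})$ replaced by $\mathbb I\{a_t^{j_{t+1}}=j_t\}$. Under AS, that factor is instead replaced by $b_t(a_t^{j_{t+1}}\mid j_{t+1})$. Multiplying by $\xi(j)$ and cancelling gives $\mu(a)\Lambda_a^{\rm tr}(j)$ in the first case and $\mu(a)\Lambda_a^{\rm bs}(j)$ in the second.

Thus $\mu$ is a probability distribution and
$$\xi(j)\Xi(j,k)=\sum_a\mu(a)\Lambda_a(j)\Lambda_a'(k),\tag{1}$$
where $(\Lambda,\Lambda')$ is $(\Lambda^{\rm tr},\Lambda^{\rm tr})$ for AT, $(\Lambda^{\rm tr},\Lambda^{\rm bs})$ for BS and $(\Lambda^{\rm bs},\Lambda^{\rm tr})$ for AS. The forced move multiplies each summand by a factor which is symmetric in $(j_T,k_T)$. ∎

**Lemma A.2.** Let $H(j,k)$ be a non-negative or bounded function of $(U,Z,j,k)$ and the data. Suppose it is unchanged when, at each time, one permutation is applied to the particle labels and to $j$ and $k$. Then
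$$\mathbb E\Big[\frac{\xi(k)}{\xi(0)}H(k,0)\Big]=\mathbb E[H(0,k)].\tag{2}$$
Consequently, $(U,\mathbf X')$ has the same law as $(U,\mathbf X)$. Without forced move,
$$\alpha_t^{\rm AS}=\alpha_t^{\rm BS},\qquad1-\alpha_t^{\rm AT}\ge(1-\alpha_t^{\rm BS})^2.\tag{3}$$

*Proof.* The density of $(U,Z)$ is the target density at $z^0$ times $\prod_t\prod_{n=0}^N\mathrm N(z_t^n;u_t,\varepsilon_t^2\mathrm I_D)$. Multiplication by $\xi(k)/\xi(0)$ replaces $z^0$ by $z^k$ in the first factor. Swapping the labels $0$ and $k_t$ at each time gives (2).

Taking $H(j,k)=\Xi^*(j,k)f(U,Z^j)$, using Lemma A.1 and summing over $k$ gives $\mathbb Ef(U,\mathbf X')=\mathbb Ef(U,\mathbf X)$.

Taking $H(j,k)=\xi(k)\sum_{i:i_t=j_t}\Xi(j,i)$, summing over $k$ and using (1) gives
$$1-\alpha_t=\mathbb E\sum_a\mu(a)\sum_n\Lambda_a(k_t=n)\Lambda_a'(k_t=n).$$
This is symmetric in $(\Lambda,\Lambda')$. The inequality in (3) follows by Cauchy–Schwarz, since $\sum_n\Lambda_a^{\rm bs}(k_t=n)^2\le1$. ∎

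### A.2. Sensitivity to the weights, uniformly in $N$

Let $\mathcal D_t\subseteq[N]_0$ be the set of time-$t$ particles whose lineage contains the index $0$ at some time $s\le t$. For i-RW-CSMC, define
$$\rho(\theta)=\mathbb E\Big[\sum_{t\le T}r_t(\mathcal D_t)+\sum_{t<T}\max_ib_t(\mathcal D_t\mid i)\ \Big|\ \theta\Big].$$
For RW-EHMM, define $\rho(\theta)=\sum_t\xi(k_t=0)$. Without forced move, $\mathbb P(K_t=0\mid\theta)\le\rho(\theta)\le2T$. Let $\nabla_\varphi$ be the derivative with respect to $\theta$ in the direction of an array $\varphi$.

**Lemma A.3.** Without forced move, there is a constant $C_T$, depending only on $T$, such that
$$\sum_k|\nabla_\varphi\Xi(0,k)|\le C_T\|\varphi\|_\infty.$$
If $\varphi_t(m,n)=0$ whenever both $m$ and $n$ are non-zero, the bound improves to $C_T\|\varphi\|_\infty\rho(\theta)$. ◁

*Proof.* Assume $\|\varphi\|_\infty\le1$. For RW-EHMM, the left side is at most $2\sum_k\xi(k)|\sum_t\varphi_t(k_{t-1},k_t)|$, which gives both claims. For i-RW-CSMC, we prove the second claim. The same proof with $\mathcal D_t$ replaced by $[N]_0$ gives the first.

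*Step 1: one draw.* Let $\eta\in(0,1/2]$, and let $\nu\propto\omega$ and $\nu'\propto\omega'$ be probability vectors. Suppose that, for some sets $\mathcal B$ and $\mathcal M$,
$$|\log(\omega_n'/\omega_n)|\le2\eta\,\mathbb I\{n\in\mathcal M\}\qquad\text{for all }n\notin\mathcal B.$$
Then $(1-\nu'(\mathcal B))\sum_n\omega_n'\le(1+4\eta\nu(\mathcal M))\sum_n\omega_n$. Hence, for $n\notin\mathcal B$,
$$(1-\nu'(n)/\nu(n))_+\le\nu'(\mathcal B)+2\eta\,\mathbb I\{n\in\mathcal M\}+4\eta\nu(\mathcal M).\tag{4}$$
Averaging over $n\sim\nu$ gives
$$\|\nu-\nu'\|_{\rm TV}\le\nu(\mathcal B)+\nu'(\mathcal B)+6\eta\nu(\mathcal M).\tag{5}$$

*Step 2: the forward passes.* Run two systems, with arrays $\theta$ and $\theta'=\theta+\eta\varphi$. At each time, couple each pair of ancestor indices maximally, independently over particles and with independent residual draws. Equivalently, first generate the whole unprimed system. Then, in time order, keep each ancestor $n$ with probability $1\wedge\nu'(n)/\nu(n)$, where $\nu,\nu'$ are the two sampling distributions, and otherwise redraw it proportionally to $(\nu'-\nu)_+$. The same description holds with the systems interchanged.

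Let $\mathcal B_t$ be the set of time-$t$ particles whose lineages differ between the systems. Step 1 applies with $\mathcal B=\mathcal B_t$. We may take $\mathcal M=\mathcal D_t$ for $r_t$ and for $b_t(\,\cdot\mid i)$ with $i\ne0$, and $\mathcal M=[N]_0$ for $b_t(\,\cdot\mid0)$. Put $\bar\rho=\rho(\theta)+\rho(\theta')$ and
$$\beta_t=\mathbb E[r_t(\mathcal B_t)+r_t'(\mathcal B_t)+b_t(\mathcal B_t\mid0)+b_t'(\mathcal B_t\mid0)],$$
omitting the last two terms if $t=T$.

Let $I$ be a time-$t$ index chosen using only the unprimed system and independent randomness. If $I\in\mathcal B_t$, there is a first step $s<t$ along its lineage at which the ancestor is not kept. That ancestor lies outside $\mathcal B_s$. If it lies in $\mathcal D_s$, or if its child is the reference particle, then $I\in\mathcal D_t$. So (4) gives
$$\mathbb P(I\in\mathcal B_t)\le\sum_{s<t}\beta_s+4\eta\bar\rho+6T\eta\,\mathbb P(I\in\mathcal D_t).\tag{6}$$
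Apply this with $I\sim r_t$ and $I\sim b_t(\,\cdot\mid0)$, and again with the systems interchanged. We obtain $\beta_t\le4\sum_{s<t}\beta_s+C_T\eta\bar\rho$. By induction, $\beta_t\le C_T\eta\bar\rho$, after enlarging $C_T$.

*Step 3: the outputs.* Couple $K_T$ and $K_T'$ maximally. Under BS, continue backwards in the same way. Given both forward passes, the law of each output depends only on its own system. Since $\mathbb P(K_t\in\mathcal D_t)\le\rho(\theta)$, and likewise for the primed system, (6) bounds $\mathbb P(K_t\in\mathcal B_t)$ and $\mathbb P(K_t'\in\mathcal B_t)$ by $C_T\eta\bar\rho$.

By (5), the probability that the coupled draws first disagree at time $t$ is at most
$$\mathbb P(K_t\in\mathcal B_t)+\mathbb P(K_t'\in\mathcal B_t)+6\eta\,\mathbb P(K_t\in\mathcal D_t)+6\eta\,\mathbb P(K_{t+1}=0).$$
Under AT and AS only $t=T$ is needed, because $K_T=K_T'\notin\mathcal B_T$ implies $K=K'$. In all cases, $\mathbb P(K\ne K')\le C_T\eta\bar\rho$. Divide by $\eta$ and let $\eta\to0$, using continuity of $\rho$. ∎

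### A.3. Expansion of the log-weights

**Lemma A.4.** Suppose that $\bar\ell:=\max_t\ell_t=o(D)$ and $\log N=o(D)$. Then
$$\theta_t(m,n)-\theta_t(0,0)=V_t^n+W_{t-1}^m+\mathcal R_t(m,n),$$
$$(V_t^n,W_t^n)^{\mathrm T}=(\ell_t\hat\Sigma_t/2)^{1/2}(\zeta_t^n-\zeta_t^0)+\tfrac12\ell_t\hat H_t\,\mathbb I\{n\ne0\},$$
where the following hold.

1. The $\zeta_t^n$ are IID $\mathrm N(0,\mathrm I_2)$ and independent of $\mathbf X$. Each is a function of $(\mathbf X,g_t^n)$.
2. The quantities $\hat\Sigma_t$ and $\hat H_t$ are functions of $\mathbf X$. They converge to $\Sigma_t$ and $-\Sigma_t(1,1)^{\mathrm T}$ with mean squared error $O(1/D)$.
3. For each $\eta>0$ there is $c>0$ with $\mathbb P(\max_{t,m,n}|\mathcal R_t(m,n)|>\eta\bar\ell)=O(e^{-cD})$. ◁

*Proof.* Let $M_t$ be the $2\times D$ matrix whose $d$th column is $D^{-1/2}(p_t,q_t)^{\mathrm T}$, evaluated at component $d$. Put $\hat\Sigma_t=M_tM_t^{\mathrm T}$. For $D\ge2$, the polar decomposition gives $M_t=\hat\Sigma_t^{1/2}O_t$ with $O_tO_t^{\mathrm T}=\mathrm I_2$. Setting $\zeta_t^n=O_tg_t^n$ proves Part 1 and accounts exactly for the first-order Taylor terms.

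Let $\hat H_t$ be the average over components of $(\partial_t^2w_t,\partial_t^2w_{t+1})^{\mathrm T}$. Integration by parts gives $\mathbb E[\partial_t^2w]=-\mathbb E[(\partial_tw)(p_t+q_t)]$ for $w\in\{w_t,w_{t+1}\}$. Part 2 now follows from A2.

Fix $(t,m,n)$. Let $v_d\in\mathbb R^2$ be the displacement of the arguments of $w_t$ in component $d$. Its entries are independent centred Gaussians with variances $\mathbb I\{m\ne0\}\ell_{t-1}/D$ and $\mathbb I\{n\ne0\}\ell_t/D$. Let $\omega_d$ be the remainder after the first-order Taylor term. Since the second derivatives are Lipschitz, $\sum_d\mathbb E[\omega_d\mid\mathbf X]$ equals the $\hat H$-terms in $V_t^n+W_{t-1}^m$ up to $O(\bar\ell^{3/2}D^{-1/2})=o(\bar\ell)$.

Also, $|\omega_d|\le C|v_d|^2$. Given $\mathbf X$, the $\omega_d$ are therefore independent with sub-exponential norms at most $C\bar\ell/D$. Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) shows that their sum deviates from its conditional mean by more than $\eta\bar\ell/2$ with probability at most $2e^{-c(\eta\wedge\eta^2)D}$. A union bound over the $T(N+1)^2=e^{o(D)}$ triples proves Part 3. ∎

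## Appendix B. Details for Section 3

### B.1. A criterion for diffusion limits

Let $\Delta=Y[1]-Y[0]$, $Y=Y[0]$ and $\mathbf X=\mathbf X[0]$.

**Lemma B.1.** Suppose that $\delta\to0$, that $\max_t\varepsilon_t^2=O(\delta)$ and that, in $L^1$,
$$\delta^{-1}\mathbb E[\Delta_t\mid\mathbf X]-\tfrac12h_t\partial_t\log\pi(Y)\to0,\qquad\delta^{-1}\mathbb E[\Delta_s\Delta_t\mid\mathbf X]\to h_t\mathbb I\{s=t\}.\tag{7}$$
Then $Y[\lfloor\,\cdot\,/\delta\rfloor]$ converges to the Langevin diffusion with speeds $h$. ◁

*Proof.* By Lemma A.2, $\Delta_t$ is a difference of two $\mathrm N(0,\varepsilon_t^2)$ variables. Hence $\mathbb E|\Delta|^4=O(\delta^2)$. The conditional mean of $\Delta$ is $O(\delta)$ in $L^1$ and $O(\delta^{1/2})$ in $L^4$. By interpolation, its second moment is $O(\delta^{4/3})$.

Let $M$ be the martingale part of the rescaled process. On bounded intervals, the fourth moments of its increments sum to $O(\delta)$. By stationarity and (7), its predictable covariation at time $\tau$ tends to $\tau\operatorname{diag}(h)$ in $L^1$. Under these two conditions, the martingale functional central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4) gives convergence to a Brownian motion with this covariance.

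The argument also applies conditionally on any event of positive probability determined by $(y_1,Y)$, whose law does not depend on $D$. So the limit is independent of the initial value and of the drift function.

By stationarity and (7), the rescaled process satisfies the Langevin integral equation driven by $M$, up to an error which vanishes locally uniformly in probability. The drift is uniformly Lipschitz. Gronwall's inequality and the continuous mapping theorem complete the proof. ∎

### B.2. A formula for the drift

Fix $t$, and let $F_n=\sum_{k:k_t=n}\Xi(0,k)$. Let $\partial^n$ be the derivative with respect to $Z_{t,1}^n$, and put $\partial^+=\sum_{n=0}^N\partial^n$.

With $\mathbf X$ fixed, the derivative in $g_{t,1}^n$ is $\varepsilon_t\partial^n$ for $n\ge1$ and $\varepsilon_t(\partial^0-\partial^+)$ for $n=0$. Since $\Delta_t=\varepsilon_t(g_{t,1}^{K_t}-g_{t,1}^0)$, Gaussian integration by parts gives
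$$\varepsilon_t^{-2}\mathbb E[\Delta_t\mid\mathbf X]=\mathbb E\Big[\sum_{n\ge1}\partial^nF_n\ \Big|\ \mathbf X\Big]+\mathcal E,\tag{8}$$
$$\mathcal E:=\varepsilon_t^{-1}\mathbb E[g_{t,1}^0F_0\mid\mathbf X]=\mathbb E[\partial^0F_0-\partial^+F_0\mid\mathbf X].\tag{9}$$

Let $S=\max_{s,n}|Z_{s,1}^n-Y_s|$, so that $\mathbb E[S^2]\le C\bar\ell\log(N+1)/D$. Evaluate $p_t$ and $q_t$ at $Y$. By A2, $\partial^n$ acts on $\theta$ in the direction $\varphi$ given by
$$\varphi_t(\,\cdot\,,n)=p_t+O(S),\qquad\varphi_{t+1}(n,\cdot\,)=q_t+O(S),\tag{10}$$
with all other entries zero. Adding constants to $\theta_t$ and $\theta_{t+1}$ has no effect on $\Xi$. Hence $\partial^+$ acts in a direction of supremum norm $O(S)$.

### B.3. Proof of Proposition 3.1

We verify (7) with $\delta=1/D$, first without forced move. For fixed $N$, $\Xi$ is a smooth function of $\theta$ with bounded gradient.

Normalise $\theta_t(0,0)=0$. By Lemma A.4, $\theta-\bar\theta\to0$ in probability, where the Gaussian array $\bar\theta$ is independent of $\mathbf X$ and has a law not depending on $D$. Thus
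$$\mathbb E[f(\theta)\mid\mathbf X]\to\mathbb E[f(\bar\theta)]\quad\text{in }L^1\tag{11}$$
for every bounded $f$ which is almost surely continuous at $\bar\theta$. In particular, $\mathbb P(K_t\ne0\mid\mathbf X)\to\bar\alpha_t:=\mathbb E[1-F_0(\bar\theta)]>0$.

*Drift.* Let $\nabla_1^n$ be the derivative in the direction which adds one to every $\theta_t(\,\cdot\,,n)$. For $t<T$, define $\nabla_2^n$ likewise for $\theta_{t+1}(n,\cdot\,)$; recall that $q_T=0$. Put $G_i=\sum_{n=0}^N\nabla_i^nF_n$. By (8)–(10),
$$\varepsilon_t^{-2}\mathbb E[\Delta_t\mid\mathbf X]=p_t\mathbb E[G_1\mid\mathbf X]+q_t\mathbb E[G_2\mid\mathbf X]+O(D^{-1/2}).$$
We have $\nabla_i^{k_t}\log(\xi(k)/\xi(0))=\mathbb I\{k_t\ne0\}$. Lemma A.1 therefore gives
$$G_i=1-F_0+\sum_k\frac{\xi(k)}{\xi(0)}\nabla_i^{k_t}\Xi^*(k,0).$$
By (2), the last sum has expectation $\mathbb E\sum_k\nabla_i^0\Xi^*(0,k)=0$. So $\mathbb E[G_i]=\alpha_t$, and (11) gives $\mathbb E[G_i\mid\mathbf X]\to\bar\alpha_t$. Since $G_i$ is bounded and $D\varepsilon_t^2=\ell_t/2$, the first condition in (7) holds.

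*Covariance.* Write $\mathbb E[\Delta_s\Delta_t\mid\mathbf X]$ as a sum over $k$ with $k_s,k_t\ne0$, and integrate by parts in $g_{t,1}^{k_t}$ and $g_{t,1}^0$. The result is
$$2\varepsilon_t^2\,\mathbb I\{s=t\}\,\mathbb P(K_t\ne0\mid\mathbf X)$$
plus terms in which $\Xi$ is differentiated. By (10), those terms are $O(D^{-3/2})$ in $L^1$. This proves the second condition.

*Forced move.* Now $\Xi$ is Lipschitz. It is smooth outside the closed set $\mathcal N$ of arrays with $\theta_T(m,n)=\theta_T(m',n')$ for some $m,m'$ and $n\ne n'$. Under $\bar\theta$, each such difference has variance at least $\ell_T\mathcal I_T>0$. Hence $\bar\theta\notin\mathcal N$ almost surely, and $\mathbb P(\theta\in\mathcal N)\to0$.

Integration by parts remains valid for locally Lipschitz functions. The derivatives $\partial^n\Xi$ are bounded by $C(|p_t|+|q_t|+S)$, so the event $\{\theta\in\mathcal N\}$ contributes $o(1)$ to (8) in $L^1$. Its complement is invariant under relabelling, so the calculation above applies there. ∎

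## Appendix C. Details for Section 4

### C.1. Counting lineages by type

An event holds *with high probability (w.h.p.)* if its complement has probability $O(N^{-c}+D^{-1})$ for some $c>0$. We write $o_*(1)$ for a variable whose modulus is, for each $\eta>0$, at most $\eta$ w.h.p.

The type of a particle is $\gamma_t^n=\zeta_t^n/\sqrt{2L}$ for $n\ge1$, and $\gamma_t^0=R_t$. We have $\mathbb P(|\zeta_t^n|^2>2Lu)=N^{-u}$. So all types lie in a fixed compact set w.h.p., and $\zeta_t^0/\sqrt L=o_*(1)$. Lemma A.4 gives, uniformly in $m$ and $n$,
$$\frac{\theta_t(m,n)-\theta_t(0,0)}L=2\langle Q_{t-1},\gamma_{t-1}^m-R_{t-1}\rangle+2\langle P_t,\gamma_t^n-R_t\rangle+o_*(1).\tag{12}$$

Let $\Gamma_t^n\in(\mathbb R^2)^t$ list the types along the lineage of particle $n$ at time $t$. Put
$$f_t(\gamma)=2\langle Q_{t-1},\gamma_{t-1}-R_{t-1}\rangle+2\langle P_t,\gamma_t-R_t\rangle,\qquad\tilde f_t(\gamma)=f_t(\gamma)+2\langle Q_t,\gamma_t-R_t\rangle.$$
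By (12), uniformly in $n$ and $i$,
$$r_t(n)\propto N^{f_t(\Gamma_t^n)+o_*(1)},\qquad b_t(n\mid i)\propto N^{\tilde f_t(\Gamma_t^n)+o_*(1)}.\tag{13}$$
Completing squares gives
$$J_t-f_t=E_t+\text{constant},\qquad(J_t-\tilde f_t)(\gamma)=\chi_t+|\gamma-R_{1:t}|^2.\tag{14}$$

Let $\nu$ be a sequence of random finite measures on a Euclidean space, and let $\psi$ take values in $[-\infty,\infty)$.

- We say that $\nu$ has *upper exponent* $\psi$ if, for every $\gamma$ and every real $u>\psi(\gamma)$, some neighbourhood $O$ of $\gamma$ satisfies $\nu(O)\le N^u$ w.h.p.
- It has *lower exponent* $\psi$ if, for every $\gamma$ and $u<\psi(\gamma)$, every neighbourhood $O$ of $\gamma$ satisfies $\nu(O)\ge N^u$ w.h.p.
- It has *exponent* $\psi$ if both hold.

**Lemma C.1.**

1. Reweighting by $N^{f+o_*(1)}$, with continuous $f$ and uniform error, adds $f$ to upper and lower exponents.
2. Let $\nu$ be supported in a fixed compact set w.h.p., and let $\sup\psi$ be finite. If $\nu$ has upper exponent $\psi$, its mass is at most $N^{\sup\psi+o_*(1)}$. If it has exponent $\psi$, equality holds.
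3. Draw $N$ points conditionally independently from a random law with exponent $\psi$. Their counting measure has upper exponent $1+\psi$ on $\{\psi\ge-1\}$ and $-\infty$ elsewhere. It has lower exponent $1+\psi$ at all points where $\psi>-1$. ◁

*Proof.* Part 1 follows by shrinking neighbourhoods. Part 2 follows from a finite cover and, for the lower bound, from a near-maximiser of $\psi$.

For Part 3, the number of points in a set is conditionally binomial. If its mean is at most $N^u$, Markov's inequality bounds it by $N^{u+\eta}$ except with probability $N^{-\eta}$. If $u+\eta<0$, the count is then zero. If its mean is at least $N^u$ with $u>0$, Chebyshev's inequality bounds it below by $N^u/2$ except with probability $4N^{-u}$. ∎

Let $\psi_t=1-J_t$ on $\mathcal A_t$ and $\psi_t=-\infty$ elsewhere. Put $\kappa_t=\min_{s\le t}(1-\chi_s)$.

**Lemma C.2.** Consider i-RW-CSMC, and suppose that $\chi_s\le1$ for all $s<t$.

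1. The counting measure of $(\Gamma_t^n)_{n\in[N]}$ has exponent $\psi_t$, and $\Gamma_t^0=R_{1:t}+o_*(1)$.
2. If also $\chi_t\le1$, the counting measure of $(\Gamma_t^n)_{n\in[N]_0}$ has exponent $\psi_t$. That of $(\Gamma_t^n)_{n\in\mathcal D_t}$ has upper exponent $\psi_t-\kappa_t$. ◁

*Proof.* We use induction on $t$. For $t=1$, the statements about ancestors below are omitted.

Apply Part 2 at time $t-1$, together with (13), (14) and Lemma C.1. The law of $\Gamma_{t-1}^n$ under $n\sim r_{t-1}$ has exponent $E_{t-1}^\star-E_{t-1}$ on $\mathcal A_{t-1}$ and $-\infty$ elsewhere. The part of this law coming from $\mathcal D_{t-1}$ has an upper exponent smaller by $\kappa_{t-1}$.

Given $(\mathbf X,g_{1:t-1},A_{1:t-2})$, the pairs $(A_{t-1}^n,\gamma_t^n)$, $n\in[N]$, are IID with law $r_{t-1}\otimes\mathrm N(0,\mathrm I_2/(2L))$. The Gaussian factor has exponent $-|\gamma_t|^2$. Using product neighbourhoods, the conditional law of $\Gamma_t^n$ has exponent $-J_t$ on $\mathcal A_{t-1}\times\mathbb R^2$ and $-\infty$ elsewhere.

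Lemma C.1 gives the upper exponent $\psi_t$. It also gives the lower exponent at points of $\mathcal A_t$ where $J_t<1$. These points are dense in $\mathcal A_t$, because $J_t$ is convex and vanishes somewhere on the convex set $\mathcal A_{t-1}\times\mathbb R^2$. By continuity of $J_t$, the lower bound extends to all of $\mathcal A_t$.

Under AT and BS, $\Gamma_t^0=R_{1:t}$. Under AS, (13) and (14) show that the law of $\Gamma_{t-1}^n$ under $n\sim b_{t-1}(\,\cdot\mid0)$ has exponent $-|\gamma-R_{1:t-1}|^2$ on $\mathcal A_{t-1}$ and $-\infty$ elsewhere. Here we used $R_{1:t-1}\in\mathcal A_{t-1}$. Its mass at distance at least $\eta$ from $R_{1:t-1}$ is therefore at most $N^{-\eta^2/2}$ w.h.p. This proves Part 1.

If $\chi_t\le1$, the reference lineage has upper exponent $0\le\psi_t(R_{1:t})-\kappa_t$ at $R_{1:t}$, and $-\infty$ elsewhere. A particle $n\ge1$ lies in $\mathcal D_t$ exactly when $A_{t-1}^n\in\mathcal D_{t-1}$. By Markov's inequality, these particles have upper exponent $1-J_t-\kappa_{t-1}$ on $\mathcal A_t$. By Part 1, they have upper exponent $-\infty$ elsewhere. Since $0\le\kappa_t\le\kappa_{t-1}$, Part 2 follows. ∎

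### C.2. Proof of Proposition 4.1

*Jumping distance.* For $n\ge1$, $|Z_t^n-\mathbf X_t|^2/\ell_t$ is an average of $D$ squared standard Gaussians. By Bernstein's inequality and a union bound, the largest deviation of these $N$ averages from one has expectation $O(\sqrt{L/D})=o(1)$. Hence $\mathrm{ESJD}_t=\ell_t(\alpha_t+o(1))$.

*Subcritical i-RW-CSMC.* By (13) and Lemmas C.1 and C.2, both $r_t(\mathcal D_t)$ and $\max_ib_t(\mathcal D_t\mid i)$ are at most $N^{-\kappa_T+o_*(1)}$, where $\kappa_T>0$. Therefore,
$$1-\alpha_t\le\mathbb E[\rho(\theta)]=O(N^{-c}+D^{-1}).\tag{15}$$

*Supercritical i-RW-CSMC.* Let $t$ be the first index with $\chi_t>1$, and consider BS. Then $\tilde f_t(\Gamma_t^0)=0$. By Part 1 of Lemma C.2, (13) and (14), uniformly in $i$,
$$\frac{b_t([N]\mid i)}{b_t(0\mid i)}\le N^{\sup(\psi_t+\tilde f_t)+o_*(1)}\le N^{1-\chi_t+o_*(1)}.$$
If $t=T$, the same bound holds for $r_T$, since $Q_T=0$. Thus $\alpha_t^{\rm BS}\to0$. By (3), the same holds for AT and AS.

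*RW-EHMM.* By (12), $\xi(k)\propto N^{\sum_t2\langle R_t,\gamma_t^{k_t}-R_t\rangle+o_*(1)}$, uniformly in $k$. As in the first step of the induction in Lemma C.2, the counting measure of $(\gamma_t^n)_{n\in[N]}$ has exponent $1-|\gamma|^2$ on the unit disc and $-\infty$ elsewhere. Hence
$$\frac1L\log\frac{\xi(k_t\ne0)}{\xi(k_t=0)}=1-|R_t|^2-\min_{|\gamma|\le1}|\gamma-R_t|^2+o_*(1).$$
The limit is positive if $|R_t|<1$ and negative if $|R_t|>1$. This proves Part 2 of the proposition. It also proves (15) for subcritical RW-EHMM. ∎

### C.3. Proof of Proposition 4.3

We verify (7) with $\delta=\sigma/D$, using the notation of Appendix B.2. Note that $\delta\to0$, $\varepsilon_t^2/\delta\to h_t/2$, $\varepsilon_t^{-1}=O(\sqrt D)$ and $\mathbb E[S^2]=O(L^2/D)$.

*Step 1: sensitivity to the reference path.* The direction of $\partial^0$ satisfies the second hypothesis of Lemma A.3. By (10), (15), boundedness of $\rho$ and Cauchy–Schwarz,
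$$\mathbb E\sum_k|\partial^0\Xi(0,k)|\le C(1+L/\sqrt D)(N^{-c}+D^{-1})^{1/2}\to0.\tag{16}$$
Here we used $L=o(D)$. The same bound holds for $\Xi^*$, since BS and AS have the same subcritical region.

*Step 2: sensitivity to the selected path.* Let $Y^k$ be the first spatial component of $Z^k$. For $k_t\ne0$, differentiating Lemma A.1 gives
$$\partial^{k_t}\Xi(0,k)=\Xi(0,k)\,\partial_t\log\pi(Y^k)+\frac{\xi(k)}{\xi(0)}\partial^{k_t}\Xi^*(k,0).$$
Apply (2) with $H(j,k)=|\partial^{j_t}\Xi^*(j,k)|$. By Step 1,
$$\mathbb E\sum_{k:k_t\ne0}\big|\partial^{k_t}\Xi(0,k)-\Xi(0,k)\,\partial_t\log\pi(Y^k)\big|\le\mathbb E\sum_k|\partial^0\Xi^*(0,k)|\to0.\tag{17}$$

*Step 3: drift.* By (17), the first term on the right of (8) equals
$$\mathbb E[\mathbb I\{K_t\ne0\}\,\partial_t\log\pi(Y+\Delta)\mid\mathbf X]+o(1)$$
in $L^1$. This is $\partial_t\log\pi(Y)+o(1)$, because $\alpha_t\to1$, $\mathbb E|\Delta|\to0$, and $\partial_t\log\pi$ is Lipschitz and square-integrable.

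It remains to show that $\mathbb E|\mathcal E|\to0$. We use the two expressions in (9) in complementary ranges of $N$.

- If $L\le D^{1/4}$, the second expression, (16) and the first bound of Lemma A.3 give
$$\mathbb E|\mathcal E|\le o(1)+C\,\mathbb E[S]\le o(1)+CD^{-1/4}.$$
- If $L>D^{1/4}$, then (15) gives $\mathbb E[F_0]=O(1/D)$. The first expression and Hölder's inequality yield
$$\mathbb E|\mathcal E|\le C\sqrt D\,(\mathbb E[F_0])^{3/4}=O(D^{-1/4}).$$

This proves the first condition in (7).

*Step 4: covariance.* Write $\hat g_t=g_{t,1}^{K_t}$ and $\check g_t=g_{t,1}^0$, so that $\Delta_t=\varepsilon_t(\hat g_t-\check g_t)$. Both variables are standard Gaussian, by Lemma A.2.

Let $f$ be smooth and bounded with bounded derivative. Sum over $k$ with $k_t\ne0$ and integrate by parts in $g_{t,1}^{k_t}$. By (17), the terms in which $\Xi$ is differentiated are $O(\varepsilon_t)$ in $L^1$. The event $\{K_t=0\}$ contributes $o(1)$. Hence, in $L^1$,
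$$\mathbb E[\hat g_tf(\hat g_s)\mid\mathbf X]-\mathbb I\{s=t\}\,\mathbb E[f'(\hat g_t)\mid\mathbf X]\to0,\qquad\mathbb E[\hat g_tf(\check g_s)\mid\mathbf X]\to0.$$

Choose $f$ equal to the identity on $[-M,M]$, with $0\le f'\le1$. Since the marginals are Gaussian, replacing $f$ by the identity causes an $L^1$ error which vanishes as $M\to\infty$, uniformly in $D$. Also, $\mathbb E[\check g_s\check g_t\mid\mathbf X]=\mathbb I\{s=t\}$. Therefore,
$$\mathbb E[(\hat g_s-\check g_s)(\hat g_t-\check g_t)\mid\mathbf X]\to2\,\mathbb I\{s=t\}\quad\text{in }L^1.$$
This is the second condition in (7). ∎

### C.4. Proof of Proposition 4.4

*Step 1: large scale factors.* By Lemma A.1,
$$\Xi(0,k)\le1\wedge\frac{\xi(k)}{\xi(0)}\le\Big(\frac{\xi(k)}{\xi(0)}\Big)^{1/2}.$$
Given $y$, let the density of $\Omega\in\mathbb R^T$ be the squared modulus of the unitary Fourier transform of $\sqrt{\pi(\,\cdot\mid y)}$. By independence of the components and Plancherel's identity, for $k_t\ne0$,
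$$\mathbb E\Big[\Big(\frac{\xi(k)}{\xi(0)}\Big)^{1/2}\Big]=\Big(\mathbb E\exp\Big\{-\sum_{s:k_s\ne0}\frac{\ell_s\Omega_s^2}{2D}\Big\}\Big)^D\le\big(\mathbb Ee^{-\ell_t\Omega_t^2/(2D)}\big)^D\le e^{-c\ell_t}.$$
The last step uses $\ell_t\le D$ and convexity of $v\mapsto\mathbb Ee^{-v\Omega_t^2/2}$, with $c=1-\mathbb Ee^{-\Omega_t^2/2}>0$.

Hence $\alpha_t\le(N+1)^Te^{-c\ell_t}$. Lemma A.2 gives $\mathbb E|\mathbf X_t'-\mathbf X_t|^4\le C\ell_t^2$, so $\mathrm{ESJD}_t\le C\ell_t\alpha_t^{1/2}$. It follows that $\mathrm{ESJD}_t\to0$ whenever $\ell_t/L\to\infty$, whatever the other scale factors are.

*Step 2: necessity.* Suppose that $\min_t\mathrm{ESJD}_t/L$ is bounded away from zero along a subsequence. By Step 1, we may pass to a further subsequence on which $\ell/L\to\lambda\in[0,\infty)^T$. Proposition 4.1 forces $\chi_t\le1$ for all $t$, and gives $\limsup\mathrm{ESJD}_t/L\le\lambda_t$.

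By Lemma 4.2, $\lambda_t\mathcal I_t\le4$ for all $t$. Under A3, we have $\lambda_{t-1}\mathcal W_{t-1}+\lambda_t\mathcal I_t\le4$. These constraints are preserved when $\lambda$ is decreased. This proves necessity in Part 1 and the upper bounds on the supremum.

*Step 3: sufficiency.* Let $h$ satisfy the inequalities in Part 1, and let $\eta\in(0,1)$. Since $\chi_t\le\bar\chi_t$, the vector $\lambda=(1-\eta)h$ is subcritical, with or without A3. The choice $\ell=\lambda L$ therefore gives $\mathrm{ESJD}_t/L\to(1-\eta)h_t$. Letting $\eta\to0$ sufficiently slowly attains $h$. Taking $h$ constant gives the lower bound on the supremum.

*Step 4: acceptance rates.* Let $\lambda^\star=4/\max_t(\mathcal W_{t-1}+\mathcal I_t)$. For asymptotically optimal scale factors, every limit $\lambda$ in Step 2 satisfies $\lambda_s\ge\lambda^\star$ for all $s$. At an index $t$ attaining the maximum, the constraint forces $\lambda_t=\lambda^\star$. Since $\mathrm{ESJD}_t=\ell_t(\alpha_t+o(1))$, it follows that $\alpha_t\to1$.

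For RW-EHMM, the same steps apply with Part 2 of Proposition 4.1 in place of Part 1. ∎
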